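# Tensor Graphical Model without Separability: Polynomial-Time Recovery from Two Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the conditional independence graph along each mode of a Gaussian tensor from a fixed number of observations. Existing guarantees for tensor data require a covariance or precision matrix built from one small factor per mode. We assume no such structure, so the model can have more free parameters than there are observed numbers. The main difficulty is computational: an edge in one mode may be invisible until the other graphs are known, and the problem contains a form of random graph matching. We make two contributions. (i) We show that a spectral method, restricted to suitable sets of candidate pairs, finds almost all edges in polynomial time. (ii) We give a testing procedure that turns this output into the exact graphs. Consequently, *two* observations suffice to recover all mode graphs in polynomial time, provided that the spectrum, degrees and ratios of dimensions are bounded and the edge strengths are bounded below. One observation suffices when all partial correlations are nonnegative, but not in general. A low-degree lower bound indicates that the exponent of the running time must grow as the edges weaken.

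## 1 Introduction

Brain images, gene expression panels and records of user activity are arrays with several modes, such as location, time and condition. A basic question about such data is which levels of a mode interact directly, after accounting for everything else. The arrays are large, and independent replicates are often very few.

Lyu, Sun, Wang, Liu, Yang and Cheng [16] showed that the size of a tensor can substitute for replicates. Their Tlasso algorithm recovers the graph of every mode efficiently, and their tests remain valid with a fixed sample size. These results assume a *separable* covariance, that is, a Kronecker product with one factor per mode. Separability forces two brain regions to have the same partial correlation at every time and under every condition. It is adopted to make estimation feasible, since the graphs themselves are defined without it.

In this paper we ask whether efficient recovery from a fixed sample survives when separability is dropped altogether. There are two obstacles. First, each conditional dependence now has its own parameter, which cannot be estimated from a few observations. Second, the modes no longer decouple. Under separability, the population update for one mode is correct whatever is plugged in for the others [16, §3.1]. Without separability, every fiber can be exactly standard normal while all the graphs are nontrivial (Example 2.2).

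Our guarantee is as follows. Consider a Gaussian tensor of order $K\ge2$ with $m$ entries, whose dimensions are all of order $p$. Suppose its covariance has bounded spectrum, its mode graphs have degree at most $d$, and each edge has average squared strength at least a constant $\kappa$. From two observations, our algorithm recovers all $K$ graphs exactly with probability $1-O(1/p)$, in time
$$O(mp^{2d})+p^{\,\mathrm{poly}(1/\kappa)}.$$
Signs, magnitudes and variances may change arbitrarily from entry to entry. No initialization or irrepresentability condition is needed. If all partial correlations are nonnegative, one observation is enough. With $\mathrm{poly}(1/\kappa)$ observations, the second term of the running time becomes $O(p^6)$.

We complement this with two lower bounds. No estimator succeeds from one observation in general. Also, a polynomial of degree $D$ in $n$ observations cannot detect the graphs unless $nD^{K-1}\gtrsim1/\kappa$.

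### 1.1 Related Work and Contribution

Sparse separable models are studied in [13, 16, 26, 30]. For unstructured factors, [8, 12] obtain guarantees free of condition numbers. The Kronecker sum [9] and Sylvester [28] models are not separable, but they too are specified by one matrix per mode. Our model has no such parametrization. Within the separable model, Tlasso detects much weaker edges than our method does, and we do not improve on it there.

Methods for general Gaussian graphical models [19, 22], and for graphs with vector-valued nodes [14], apply without separability. Their guarantees need a sample size that grows at least logarithmically with the dimension. Work on a common graph for heterogeneous populations [23, 24, 29] corresponds to independent fibers, so that all graphs but one are known to be empty. The computational difficulty that we address does not arise in that case.

Our problem is also related to matching correlated random graphs. Efficient algorithms are known for correlation tending to one [6] and for correlation above a fixed constant [17]. The closest result is that of Ding and Li [5], who match Gaussian Wigner matrices at any constant correlation by an iteration with features of growing dimension. These works concern independent pairs of entries with a common correlation. Our theorem contains the non-symmetric Gaussian matching problem, for tensors of every order, as its simplest case. It also allows bounded-degree graphs in place of matchings, dependence across the whole array, and unknown correlations of varying size and sign.

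Several ingredients are borrowed. Enumerating a few correct pairs, called seeds, appears in [1, 5]. Spectral methods on Kronecker products appear in [7, 25], and restriction to candidate pairs in [2]. Bounding tensor products of Gaussian matrices through the Haagerup–Thorbjørnsen inequality [10] follows Pisier [21]; see also [8]. Our test uses the Fourier integral kernel [3], and its last step adapts the comparison rule of [19]. The central new step is Theorem 3.5. It shows that restricting to a small constant fraction of candidate pairs makes the spectral noise small, even if the candidates are chosen from the same dependent data.

**Notation:** We write $[p]=\{1,\dots,p\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The matrix $\mathbf P_M$ is the coordinate projection onto an index set $M$. The constant $C_0$ is absolute, $C,c$ depend only on $(K,d,\Lambda)$ from §3, and $C',c'$ may also depend on $\kappa$. Their values can change between occurrences.

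**Organization:** §2 presents the model and the screening algorithm, which is analyzed in §3. §4 constructs the tests and states the main result, Theorem 4.2. §5 gives the lower bounds, and §6 discusses limitations. All proofs are in the supplementary material.

## 2 Tensor Graphical Model

### 2.1 Preliminary

A tensor $\mathcal T\in\mathbb R^{m_1\times\cdots\times m_K}$ has entries $\mathcal T_x$ indexed by *sites* $x=(x_1,\dots,x_K)$. Put $m=\prod_km_k$, $p=\max_km_k$ and $N_k=m/m_k$. Slice $i$ of mode $k$ consists of the $N_k$ sites with $x_k=i$. A fiber is obtained by fixing all coordinates but one.

For a graph $H$, let $H(i)$ be the set of neighbors of $i$, and let $H[i]=H(i)\cup\{i\}$. For a matrix $\mathbf Z$, we index the rows of $\mathbf Z\otimes\mathbf Z$ by ordered pairs $e=(i,j)$ and its columns by ordered pairs $f=(a,b)$, so that
$$[\mathbf Z\otimes\mathbf Z]_{e,f}=Z_{ia}Z_{jb}.$$

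### 2.2 Statistical Model

We observe independent copies $\mathcal T_1,\dots,\mathcal T_n$ of a centered Gaussian tensor with $m\times m$ covariance $\boldsymbol\Sigma$ and precision $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. For $i\ne j$ in $[m_k]$, define the strength
$$w_k(i,j)=\frac1{N_k}\sum_{x:\,x_k=i}\ \sum_{y:\,y_k=j}\Omega_{xy}^2 .$$
The *mode-$k$ graph* $G_k$ joins $i$ and $j$ when $w_k(i,j)>0$. Equivalently, slices $i$ and $j$ are conditionally dependent given the other slices. Our goal is to recover $G=(G_1,\dots,G_K)$.

By definition, row $x$ of $\boldsymbol\Omega$ is supported on $G[x]:=\prod_kG_k[x_k]$. Restricting the identity $\boldsymbol\Omega\boldsymbol\Sigma=\mathbf I$ to a set of sites $U$ therefore gives
$$[(\boldsymbol\Sigma_{U,U})^{-1}]_{xy}=\Omega_{xy}\quad\text{for all }y\in U,\qquad\text{whenever }U\supseteq G[x].\tag{2.1}$$
If the graphs are $d$-regular with $d\ge1$, then $\boldsymbol\Omega$ has $\{(d+1)^K+1\}m/2$ free entries. This exceeds the $2m$ numbers in two observations.

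**Example 2.1 (Separable model).** If $\boldsymbol\Omega$ is a Kronecker product of factors $\boldsymbol\Omega_k$ with bounded spectra, then $G_k$ is the graph of $\boldsymbol\Omega_k$ and $w_k(i,j)\asymp[\boldsymbol\Omega_k]_{ij}^2$.

**Example 2.2 (Hidden matchings).** Let every $m_k=2h$, let $0<\rho\le1/2$, and let $\pi_1,\dots,\pi_K$ be permutations of $[h]$. All entries are standard normal. Each site $x\in[h]^K$ has correlation $\rho$ with the site $(h+\pi_1(x_1),\dots,h+\pi_K(x_K))$, and all other correlations vanish. Then $G_k$ is the matching $i\leftrightarrow h+\pi_k(i)$, with strengths at least $2^{1-K}\rho^2$. Yet every fiber has identity covariance. In particular, the population version of Tlasso, started at the identity, returns empty graphs.

### 2.3 Estimation

We first look for bounded-degree graphs that contain most of $G$. Let $n\in\{1,2\}$. For each mode $k$, fix a partner mode $k'\ne k$ and form the $m_k\times m_{k'}$ matrix $\mathbf Z=\mathbf Z_k$ with entries
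$$Z_{ia}=\Big(\frac{m_km_{k'}}m\Big)^{1/2}\sum_{x:\,x_k=i,\ x_{k'}=a}\ \prod_{s=1}^n\sin(\mathcal T_{s;x}).\tag{2.2}$$
Multiplying two independent observations makes all covariances nonnegative, so summing over the remaining modes causes no cancellation.

Let $\mathbf W=\mathbb E[\mathbf Z\otimes\mathbf Z]$. Its large rows correspond to strongly dependent pairs of slices. We cannot find them from the singular vectors of $\mathbf Z\otimes\mathbf Z$ directly, because the noise has spectral norm of order $p$ and the signal may be a much smaller multiple of $p$. We therefore discard most rows and columns first.

A *column seed* of length $L$ is a sequence of pairs $(a_t,b_t)\in[m_{k'}]^2$, $t\in[L]$, with the $a_t$ distinct and the $b_t$ distinct. Put $\mathbf u_i=(Z_{ia_t})_{t}$ and $\mathbf v_i=(Z_{ib_t})_t$. Let $\bar{\mathbf u}_i,\bar{\mathbf v}_i$ be obtained by rounding each coordinate to the nearest multiple of $1/L$. The seed defines the set of row pairs
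$$M=\big\{(i,j):\ \|\bar{\mathbf u}_i\|^2\le L^{5/4},\ \ \|\bar{\mathbf v}_j\|^2\le L^{5/4},\ \ \bar{\mathbf u}_i^\top\bar{\mathbf v}_j\ge L^{3/4}\big\}.\tag{2.3}$$
A *row seed* defines a set $M'$ of column pairs in the same way from $\mathbf Z^\top$. Set $\widehat{\mathbf W}=\mathbf P_M(\mathbf Z\otimes\mathbf Z)\mathbf P_{M'}$. Let $\boldsymbol\Pi$ project onto its right singular vectors with singular value at least $L^{-1/4}p$, and define the list
$$F(\widehat{\mathbf W})=\big\{e:\ \|[\widehat{\mathbf W}\boldsymbol\Pi]_{e,\cdot}\|^2\ge\beta p\big\}.$$

> **Algorithm 1. Seeded spectral screening**
>
> 1. **Input:** the observations, the degree bound $d$, and tuning parameters $L,\gamma,\beta,\Delta_0$.
> 2. **For** each $k$: start with $F=\emptyset$ and run through all pairs of a column seed and a row seed. Whenever $|F(\widehat{\mathbf W})\setminus F|>L^{-1/6}p$, add $F(\widehat{\mathbf W})$ to $F$.
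> 3. **For** each $k$: regard the resulting $F$ as an undirected graph without loops, and delete all edges at nodes of degree above $\Delta_0$. Let $\mathbf A_k$ be the 0–1 matrix of pairs at distance at most $2d$, including the diagonal.
> 4. **For** each $k$: form $\widehat{\mathbf S}_k=\mathbf Z_k\mathbf A_{k'}\mathbf Z_k^\top/p$, and join $i\neq j$ when $[\widehat{\mathbf S}_k]_{ij}\ge\gamma/2$. Let $H_k$ join distinct nodes at distance at most $d$ in this graph.
> 5. **Output:** $H=(H_1,\dots,H_K)$.

## 3 Theory of Spectral Screening

Fix $K\ge2$, $d\ge1$, $\Lambda>1$ and $\kappa\in(0,1]$. All results are uniform over the models that satisfy the following conditions.

**Condition 3.1 (Bounded Eigenvalues and Dimensions).** The eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $m_k\ge p/\Lambda$ for every $k$.

**Condition 3.2 (Sparsity and Signal).** Every $G_k$ has degree at most $d$, and $w_k(i,j)\ge\kappa$ on each of its edges.

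**Condition 3.3 (Sample Size).** Either $n=2$, or $n=1$ and $\Omega_{xy}\le0$ for all $x\ne y$.

**Condition 3.4 (Tuning).** With $B=d^2+1$ and a sufficiently large $C_*=C_*(K,d,\Lambda)$,
$$\gamma=\frac{e^{-2\Lambda}\kappa}{\Lambda^5(d+1)^{K+1}},\qquad\beta=\frac{\gamma^2}{4B},\qquad\Delta_0=\Big\lceil\frac{4\Lambda^2}\beta\Big\rceil,\qquad L=\lceil C_*\gamma^{-18}\rceil .$$

Bounded eigenvalues and comparable dimensions are also assumed for support recovery in [16]. Condition 3.2 constrains only an average over a slice, so an edge may be absent from most fibers.

### 3.1 Estimation Error in Spectral Norm

Call a set $M$ of ordered pairs of indices a *$(Q,\delta)$-mask* if both of the following hold.

- For some partition of the indices into at most $Q$ cells, $M$ is a union of products of two cells.
- Each index is the first coordinate of at most $\delta p$ pairs of $M$, and the second coordinate of at most $\delta p$ pairs.

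The next theorem does not refer to the tensor model. It allows dependent, non-Gaussian entries.

**Theorem 3.5.** *Let $\mathbf Z=\Phi(\mathbf g)$ be a centered random matrix with at most $p$ rows and columns. Here $\mathbf g$ is a standard Gaussian vector, and $\Phi$ is smooth and $\sqrt\Lambda$-Lipschitz for the Frobenius norm. Fix $\delta\in(0,1)$ and $Q\ge2$. For $p\ge p_0(Q,\delta)$, the following hold with probability at least $1-2e^{-\delta p}$.*

*(i) Every submatrix of $\mathbf Z$ with at most $\delta p$ rows and columns has norm at most $C_0\sqrt{\Lambda\delta p\log(e/\delta)}$.*

*(ii) Simultaneously for all $(Q,\delta)$-masks $M$ on the rows and $M'$ on the columns,*
$$\big\|\mathbf P_M\big(\mathbf Z\otimes\mathbf Z-\mathbb E[\mathbf Z\otimes\mathbf Z]\big)\mathbf P_{M'}\big\|\le C_0\Lambda\,p\sqrt{\delta\log(e/\delta)\log Q}.$$

Every set (2.3) turns out to be a mask with $\delta=L^{-2}$ and $\log Q=O(L\log L)$. The noise is then $O(pL^{-1/2}\log L)$, while some seed retains nearly all of the signal. Thus a seed of constant length achieves any constant signal-to-noise ratio.

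### 3.2 Screening Consistency

Let $E_k$ be the set of ordered pairs at distance at most two in $G_k$, including the diagonal. Each node is the first coordinate of at most $B$ such pairs, so $m_k\le|E_k|\le Bp$. Put
$$\Delta_1=(\Delta_0+1)^{2d},\qquad\Delta=\big\lceil1+(128\Lambda\Delta_1/\gamma)^2\big\rceil^d.$$

**Theorem 3.6.** *Under Conditions 3.1–3.4, with probability at least $1-C'/p$, every $\mathbf A_k$ has row sums at most $\Delta_1$ and equals one on all but $\gamma p/(4\Lambda)$ pairs of $E_k$.*

Line 4 of Algorithm 1 resembles one alternating update of Tlasso. It reduces this small fraction of errors to a vanishing one. Say that $H_k$ *covers* node $i$ if $H_k(i)\supseteq G_k(i)$.

**Theorem 3.7.** *Under Conditions 3.1–3.4, with probability at least $1-C'/p$, every $H_k$ has degree at most $\Delta$ and covers all but $C'\sqrt{p\log p}$ nodes.*

## 4 Tensor Inference

It remains to remove false edges and repair the uncovered nodes. Both tasks require a test of $w_k(i,j)=0$ against $w_k(i,j)\ge\kappa$.

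### 4.1 Construction of Test Statistic

Regression residuals are unavailable, since each site has its own coefficients and at most two observations. We use instead the Hessian of a Gaussian density at the origin, which is a negative multiple of the precision matrix.

Let $H$ be a tuple of graphs of degree at most $\Delta$. Fix a mode $k$, a node $i$, a set $S\subseteq[m_k]\setminus\{i\}$ with $|S|\le\Delta$, and $j\in S$. For a site $x$ with $x_k=i$, define the window
$$U_x=\{y:\ y_k\in S\cup\{i\},\ \ y_l\in H_l[x_l]\text{ for all }l\ne k\}.$$
It has at most $u:=(\Delta+1)^K$ sites. With $\phi(z)=2\sin(\omega z)/z$, put
$$\psi_{xy}(\mathcal T)=\phi'(\mathcal T_x)\,\phi'(\mathcal T_y)\prod_{z\in U_x\setminus\{x,y\}}\phi(\mathcal T_z),$$
$$\tau_{ij}(S;H)=\frac1{N_k}\sum_{x:\,x_k=i}\ \sum_{y\in U_x:\,y_k=j}\ \prod_{s=1}^n\psi_{xy}(\mathcal T_s).\tag{4.1}$$
The bandwidth $\omega$ is a large constant, fixed in Lemma S.5. The rejection threshold is $\lambda=\Lambda^{-u}\kappa/2$.

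If $U_x\supseteq G[x]$, the mean of $\psi_{xy}$ is close to $-\Omega_{xy}$ times a positive weight. The weight is unknown and varies between sites, but this does not affect whether the sum is near zero.

### 4.2 Support Recovery Procedure

> **Algorithm 2. Pruning and completion**
>
> 1. **Input:** the observations and a tuple $H$. Stop if some degree exceeds $\Delta$.
> 2. **Prune.** Let $H'_k$ keep the edge $\{i,j\}$ of $H_k$ when both $\tau_{ij}(H_k(i);H)\ge\lambda$ and $\tau_{ji}(H_k(j);H)\ge\lambda$.
> 3. **Complete.** For each $k$ and $i$, let $S,S'$ range over subsets of $[m_k]\setminus\{i\}$ of size at most $d$. Let $\widehat G_k(i)$ be the first $S$ such that
> $$\{j\in S\cup S':\ \tau_{ij}(S\cup S';H')\ge\lambda\}=S\quad\text{for every }S',$$
> or the empty set if there is none.
> 4. **Output:** $\widehat G=(\widehat G_1,\dots,\widehat G_K)$.

The next theorem holds for all inputs at once, so $H$ may be computed from the same observations.

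**Theorem 4.1.** *Under Conditions 3.1–3.4, the following holds with probability at least $1-C'e^{-c'p}$. For every tuple $H$ of degree at most $\Delta$ that covers all but $p^{2/3}$ nodes in each mode, Algorithm 2 returns $G$.*

Combining the two algorithms gives our main result. Running times count arithmetic operations and elementary function evaluations, with a singular value decomposition charged cubic cost.

**Theorem 4.2.** *Under Conditions 3.1–3.4, Algorithm 1 followed by Algorithm 2 satisfies*
$$\mathbb P\big(\widehat G_k=G_k\text{ for all }k\big)\ge1-C'/p .$$
*Its running time is at most $C'(mp^{2d}+p^{4L+6})$, where $L\le C\kappa^{-18}$.*

A larger fixed sample makes the search over seeds unnecessary.

**Corollary 4.3.** *Assume Conditions 3.1, 3.2 and 3.4. From $2L$ observations, $G$ can be recovered with probability at least $1-C'/p$ in time $C'(mp^{2d}+p^6)$.*

**Remark 4.4.** An arbitrary unknown mean tensor costs one more observation. Indeed, orthonormal contrasts of $n+1$ observations give $n$ independent centered ones.

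**Remark 4.5.** Example 2.2 satisfies Condition 3.3 with $n=1$. Theorem 4.2 therefore aligns two correlated Gaussian tensors of any order in polynomial time, for every fixed $\rho>0$.

## 5 Lower Bounds

The sample size in Theorem 4.2 cannot be reduced, even with unlimited computation.

**Proposition 5.1.** *Let $n=1$, $m_1\ge2$ and $\kappa\le(1-1/\Lambda)^2/4$. Every estimator of $G_1$ fails with probability at least $(1-e^{-N_1/8})/2$ on some model satisfying Conditions 3.1 and 3.2.*

For the dependence on $\kappa$, let $\mathbb P_0$ be the law of $n$ observations with $\boldsymbol\Sigma=\mathbf I$. Let $\mathbb P_1$ be their law in Example 2.2, averaged over independent uniform permutations. All these models satisfy Conditions 3.1 and 3.2 with $\Lambda=2$, $d=1$ and $\kappa=2^{1-K}\rho^2$. A recovery algorithm must therefore distinguish $\mathbb P_0$ from $\mathbb P_1$.

**Proposition 5.2.** *If $\zeta:=2enD^{K-1}\rho^2<1$, then every polynomial $f$ of degree at most $D$ in the observations satisfies*
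$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac\zeta{1-\zeta}\,\mathrm{Var}_0(f).$$

This adapts the calculations of [4, 18] to tensors. It is evidence of the usual low-degree kind, not an unconditional bound on running time. It suggests that either the sample size or the exponent of the running time must be polynomially large in $1/\kappa$. Corollary 4.3 and Theorem 4.2 show that either one is enough.

## 6 Discussion

Efficient graph recovery from a fixed number of tensors does not require a Kronecker structure. For edges of constant strength, sparsity of the mode graphs is sufficient. Proposition 5.2 indicates what separability does provide, namely efficient detection of edges whose strength vanishes with the dimension.

Our result is theoretical. The exponent $18$ is not optimized, the constants $C'$ are very large, and the tuning uses known bounds $d,\Lambda,\kappa$. We make no claim about performance at practical dimensions. Natural next questions are the optimal exponent, growing degrees, and modes of very different sizes.

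---

# Supplementary Material

Section S.1 proves the results of the main text, using the key lemmas of Section S.2 and the standard inequalities of Section S.3. In statements involving $C'$, we may assume that $p$ exceeds a constant depending on $(K,d,\Lambda,\kappa)$, since smaller $p$ are covered by enlarging $C'$.

For a fixed mode $k$, define the masses
$$\mu(e)=\frac1p\sum_{f\in E_{k'}}W_{ef}\quad(e\in E_k),\qquad\mu'(f)=\frac1p\sum_{e\in E_k}W_{ef}\quad(f\in E_{k'}).$$
Call $e\in E_k$ *heavy* if $\mu(e)\ge\gamma$. Since $W_{(i,j),(a,b)}=W_{(j,i),(b,a)}$, this does not depend on the order of the pair.

## S.1 Proof of Main Theorems

**Proof of Theorem 3.5:** By scaling, take $\Lambda=1$. There are at most $(e/\delta)^{2\delta p}$ submatrices in (i). Lemma S.6(c) and a union bound show that, with probability at least $1-e^{-\delta p}$, all of them have norm at most $R=C_0\sqrt{\delta p\log(e/\delta)}$. This proves (i). Let $\mathcal K$ be the set of matrices with this property.

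For (ii), fix masks $M,M'$ and put
$$f(\mathbf X)=\|\mathbf P_M(\mathbf X\otimes\mathbf X-\mathbb E[\mathbf Z\otimes\mathbf Z])\mathbf P_{M'}\|.$$
We bound $\mathbb Ef(\mathbf Z)$, and then show that $f$ concentrates well enough for a union bound over masks.

*Step 1: linearization.* Let $\mathbf g'$ be an independent copy of $\mathbf g$, and let $\boldsymbol\Xi=D\Phi(\mathbf g)\mathbf g'$. By Lemma S.7,
$$\mathbb Ef(\mathbf Z)\le\frac\pi2\,\mathbb E\|\mathbf P_M(\boldsymbol\Xi\otimes\mathbf Z+\mathbf Z\otimes\boldsymbol\Xi)\mathbf P_{M'}\|.$$
Given $\mathbf g$, the matrix $\boldsymbol\Xi$ is centered Gaussian with covariance at most the identity. Add a conditionally independent centered Gaussian matrix with the complementary covariance. The sum $\boldsymbol\Gamma$ has independent standard normal entries and is independent of $\mathbf g$. Jensen's inequality gives
$$\mathbb Ef(\mathbf Z)\le\frac\pi2\Big(\mathbb E\|\mathbf P_M(\boldsymbol\Gamma\otimes\mathbf Z)\mathbf P_{M'}\|+\mathbb E\|\mathbf P_M(\mathbf Z\otimes\boldsymbol\Gamma)\mathbf P_{M'}\|\Big).\tag{S.1}$$
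Reversing all ordered pairs maps masks to masks and exchanges the two terms. It therefore suffices to bound the first.

*Step 2: the expectation.* Condition on $\mathbf Z$ and let $h=\lceil\log p\rceil$. Split each cell of each mask into blocks of size $h$, with at most one smaller block per cell. For a row block $\alpha$, the set $M_\alpha=\{j:(i,j)\in M\}$ is the same for all $i\in\alpha$. Define $M'_{\alpha'}$ likewise for a column block $\alpha'$.

Up to reordering, $\mathbf P_M(\boldsymbol\Gamma\otimes\mathbf Z)\mathbf P_{M'}$ is a submatrix of
$$\sum_{\alpha,\alpha'}\boldsymbol\Gamma_{\alpha\alpha'}\otimes\mathbf B_{\alpha\alpha'},\qquad\mathbf B_{\alpha\alpha'}=\mathbf e_\alpha\mathbf e_{\alpha'}^\top\otimes\mathbf P_{M_\alpha}\mathbf Z\,\mathbf P_{M'_{\alpha'}}.$$
Here the $\mathbf e_\alpha$ are coordinate vectors, and the $\boldsymbol\Gamma_{\alpha\alpha'}$ are the blocks of $\boldsymbol\Gamma$, padded to size $h\times h$ with independent standard normals.

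An index $b$ lies in $M'_{\alpha'}$ for at most $\delta p/h$ full blocks $\alpha'$ and at most $Q$ smaller ones. For $p\ge p_0$, this gives $\sum_{\alpha'}\mathbf P_{M'_{\alpha'}}\preceq(2\delta p/h)\mathbf I$. Hence
$$\sum_{\alpha,\alpha'}\mathbf B_{\alpha\alpha'}\mathbf B_{\alpha\alpha'}^\top=\sum_\alpha\mathbf e_\alpha\mathbf e_\alpha^\top\otimes\mathbf P_{M_\alpha}\mathbf Z\Big(\sum_{\alpha'}\mathbf P_{M'_{\alpha'}}\Big)\mathbf Z^\top\mathbf P_{M_\alpha}\preceq\frac{2\delta p}h\|\mathbf Z\|^2\,\mathbf I .$$
The same bound holds for $\sum\mathbf B_{\alpha\alpha'}^\top\mathbf B_{\alpha\alpha'}$. These matrices have at most $p^2$ columns, and $\log(hp^2)\le3h$. By Lemma S.8,
$$\mathbb E\big[\|\mathbf P_M(\boldsymbol\Gamma\otimes\mathbf Z)\mathbf P_{M'}\|^2\mid\mathbf Z\big]\le48\,\delta p\|\mathbf Z\|^2 .$$
Lemma S.6(c) gives $\mathbb E\|\mathbf Z\|^2\le C_0p$. With (S.1), we obtain $\mathbb Ef(\mathbf Z)\le C_0\sqrt\delta\,p$.

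*Step 3: the Lipschitz constant on $\mathcal K$.* Regard unit vectors supported on $M$ and $M'$ as square matrices, with rows $\mathbf y_i^\top$ and $\mathbf y_a'^\top$. Each row has at most $\delta p$ nonzero entries. For $\mathbf X\in\mathcal K$ and any matrix $\mathbf Y$, the bilinear form of $\mathbf Y\otimes\mathbf X$ at these vectors satisfies
$$\Big|\sum_{i,a}Y_{ia}\,\mathbf y_i^\top\mathbf X\mathbf y'_a\Big|\le R\sum_{i,a}|Y_{ia}|\,\|\mathbf y_i\|\|\mathbf y'_a\|\le R\|\mathbf Y\|_F .$$
Using columns in place of rows gives the same bound for $\mathbf X\otimes\mathbf Y$. Since
$$\mathbf X\otimes\mathbf X-\mathbf X'\otimes\mathbf X'=(\mathbf X-\mathbf X')\otimes\mathbf X+\mathbf X'\otimes(\mathbf X-\mathbf X'),$$
the function $f$ is $2R$-Lipschitz on $\mathcal K$.

*Step 4: the union bound.* Markov's inequality and Lemma S.6(b) give
$$\mathbb P\big(\mathbf Z\in\mathcal K,\ f(\mathbf Z)>4\mathbb Ef(\mathbf Z)+2Rt\big)\le e^{-t^2/2}.$$
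For $p\ge Q^2$ there are at most $(Q^p2^{Q^2})^2\le Q^{4p}$ pairs of masks. Taking $t^2=12p\log Q$ proves (ii), with additional failure probability at most $Q^{-2p}\le e^{-p}$. ∎

**Proof of Theorem 3.6:** Fix $k$. By Lemma S.1, Theorem 3.5 applies to $\mathbf Z=\mathbf Z_k$. We use it with $\delta=L^{-2}$ and the value of $Q$ in Lemma S.3, and work on the event where its conclusions and that of Lemma S.4 hold. For every pair of seeds, we then have
$$\widehat{\mathbf W}=\mathbf W^\circ+\mathbf D,\qquad\mathbf W^\circ=\mathbf P_M\mathbf W\mathbf P_{M'},\qquad\|\mathbf D\|\le\frac{Cp\log L}{\sqrt L}\le\frac{L^{-1/4}p}2.\tag{S.2}$$

*Step 1: every list has few false pairs.* Let $F^*=\{e:\|\mathbf W_{e,\cdot}\|^2\ge\beta p/4\}$. This set is symmetric. By Lemma S.1(b), each node is the first coordinate of at most $\Delta_0$ of its pairs.

By Weyl's inequality, the rank of $\boldsymbol\Pi$ is at most the number of singular values of $\mathbf W^\circ$ that are at least $L^{-1/4}p/2$. Since $\|\mathbf W^\circ\|_F\le\Lambda p$, this rank is at most $4\Lambda^2\sqrt L$. Therefore
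$$\|\mathbf D\boldsymbol\Pi\|_F^2\le Cp^2L^{-1/2}\log^2L .$$
If $e\in F(\widehat{\mathbf W})\setminus F^*$, then row $e$ of $\mathbf W^\circ\boldsymbol\Pi$ has norm below $\sqrt{\beta p}/2$. Row $e$ of $\mathbf D\boldsymbol\Pi$ must then have norm at least $\sqrt{\beta p}/2$. Using $\gamma^{-2}\le(L/C_*)^{1/9}$, we get
$$|F(\widehat{\mathbf W})\setminus F^*|\le C\gamma^{-2}pL^{-1/2}\log^2L\le L^{-1/3}p.\tag{S.3}$$

*Step 2: some list contains most heavy pairs.* Take the seeds given by Lemma S.4. Let $\boldsymbol\chi$ be the indicator vector of $E_{k'}$, so that $\|\boldsymbol\chi\|^2\le Bp$. Because $\mathbf W$ is entrywise nonnegative, so is each difference $p\mu(e)-[\mathbf W^\circ\boldsymbol\chi]_e$ for $e\in E_k$. The sum of these differences is at most
$$p\sum_{e\in E_k\setminus M}\mu(e)+p\sum_{f\in E_{k'}\setminus M'}\mu'(f)\le CL^{-1/4}p^2 .$$
Thus at most $C\gamma^{-1}L^{-1/4}p$ of them exceed $\gamma p/4$. Next, the vector
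$$\widehat{\mathbf W}\boldsymbol\Pi\boldsymbol\chi-\mathbf W^\circ\boldsymbol\chi=\mathbf D\boldsymbol\chi-\widehat{\mathbf W}(\mathbf I-\boldsymbol\Pi)\boldsymbol\chi$$
has norm at most $2L^{-1/4}p\sqrt{Bp}$. So at most $C\gamma^{-2}L^{-1/2}p$ of its coordinates exceed $\gamma p/4$ in absolute value.

Every remaining heavy pair has $[\widehat{\mathbf W}\boldsymbol\Pi\boldsymbol\chi]_e\ge\gamma p/2$. By Cauchy–Schwarz, its row of $\widehat{\mathbf W}\boldsymbol\Pi$ has squared norm at least $\gamma^2p/(4B)=\beta p$. It therefore belongs to $F(\widehat{\mathbf W})$.

*Step 3: merging the lists.* By (S.3), every list added in line 2 brings at least $L^{-1/6}p/2$ new members of $F^*$. Since $|F^*|\le\Delta_0p$, at most $2\Delta_0L^{1/6}$ lists are added. The final $F$ thus has $|F\setminus F^*|\le2\Delta_0L^{-1/6}p$. It also contains all but $L^{-1/6}p$ pairs of the list in Step 2.

Call a node *bad* if its degree in $F$ exceeds $\Delta_0$, or if it belongs to a heavy pair outside $F$. A node of the first kind belongs to a pair of $F\setminus F^*$. Hence there are at most $C\gamma^{-2}L^{-1/6}p$ bad nodes.

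Every pair of $E_k$ lies in $G_k[i]\times G_k[i]$ for some $i$. If $G_k[i]$ contains no bad node, Lemma S.2 shows that $\mathbf A_k$ equals one on this product. The number of pairs of $E_k$ that are missed is therefore at most
$$(d+1)^3\,C\gamma^{-2}L^{-1/6}p\le\frac{\gamma p}{4\Lambda},$$
by the choice of $L$. The bound on row sums follows from line 3 of the algorithm. ∎

**Proof of Theorem 3.7:** Fix $k$, write $\mathbf Z=\mathbf Z_k$, and let $\mathcal K=\{\mathbf X:\|\mathbf X\|\le8\sqrt{\Lambda p}\}$. By Lemma S.6(c), $\mathbf Z\in\mathcal K$ with probability at least $1-e^{-p}$. In that case $\|\widehat{\mathbf S}_k\|\le64\Lambda\Delta_1$. Each row of $\widehat{\mathbf S}_k$ then has at most $(128\Lambda\Delta_1/\gamma)^2$ entries of size at least $\gamma/2$, so $H_k$ has degree at most $\Delta$.

Now fix a symmetric 0–1 matrix $\mathbf A$ with row sums at most $\Delta_1$, and a matrix $\mathbf J$ of signs supported on $E_k$. Note that $\|\mathbf J\|\le B$. The function $q(\mathbf X)=\mathrm{tr}(\mathbf J^\top\mathbf X\mathbf A\mathbf X^\top)/p$ satisfies
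$$\|\nabla q(\mathbf X)\|_F\le2B\Delta_1\|\mathbf X\|_F/p.$$
Thus $\mathrm{Var}\,q(\mathbf Z)\le C'$ by Lemma S.6(a), and $q$ is $C'$-Lipschitz on the convex set $\mathcal K$.

There are at most $\exp(C'p\log p)$ choices of $(\mathbf A,\mathbf J)$. Apply Chebyshev's inequality, Lemma S.6(b) and a union bound. With probability at least $1-2e^{-p}$, simultaneously for all $\mathbf A$,
$$\sum_{e\in E_k}\Big|\frac1p[\mathbf Z\mathbf A\mathbf Z^\top]_e-\frac1p\sum_fW_{ef}A_f\Big|\le C'\sqrt{p\log p}.$$
Take $\mathbf A=\mathbf A_{k'}$. Since $0\le W_{ef}\le\Lambda$, Theorem 3.6 gives $p^{-1}\sum_fW_{ef}A_f\ge\mu(e)-\gamma/4$ for every $e\in E_k$. Hence $[\widehat{\mathbf S}_k]_e\ge\gamma/2$ for all but $C'\sqrt{p\log p}$ heavy pairs. By Lemma S.2, node $i$ is covered unless $G_k[i]$ contains one of these exceptional pairs. Each exceptional pair affects at most $d+1$ nodes. ∎

**Proof of Theorem 4.1:** The functions $\phi,\phi',\phi''$ are bounded. Hence each summand of (4.1), and each of its partial derivatives, is bounded by $C'$. Below, $\mathbb E\tau_{ij}(S;H)$ is computed with $S$ and $H$ held fixed.

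*Pruning.* Fix $k$, a tuple $H$ of degree at most $\Delta$, and signs $\sigma_{ij}$. Consider
$$\sum_i\sum_{j\in H_k(i)}\sigma_{ij}\,\tau_{ij}(H_k(i);H).$$
Here $U_x=\prod_lH_l[x_l]$, so each entry of the data occurs in at most $u^2$ summands. The gradient therefore has norm at most $C'\sqrt m/N_k=C'm_k/\sqrt m\le C'$, where we used $m\ge m_k^2/\Lambda$.

There are at most $\exp(C'p\log p)$ choices of $k$, $H$ and the signs. By Lemma S.6(a), with probability at least $1-e^{-p}$, for all $k$ and $H$,
$$\sum_i\sum_{j\in H_k(i)}\big|\tau_{ij}(H_k(i);H)-\mathbb E\tau_{ij}(H_k(i);H)\big|\le C'\sqrt{p\log p}.$$
Let $H$ be as in the theorem. Call $i$ *reliable* if it is covered and all its terms in this sum are at most $\lambda/4$. All but $C'p^{2/3}$ nodes are reliable. For a reliable $i$, Lemma S.5 shows that $\tau_{ij}(H_k(i);H)\ge\lambda$ exactly when $j\in G_k(i)$. Consequently $H'_k(i)=G_k(i)$ whenever all nodes of $H_k[i]$ are reliable. This holds for all but $C'p^{2/3}$ nodes in each mode.

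*Completion.* The windows defined by $H'$ and by $G$ now agree for all but a fraction $C'p^{-1/3}$ of the sites in any slice. Since the summands are bounded,
$$|\tau_{ij}(S;H')-\tau_{ij}(S;G)|\le C'p^{-1/3}\le\lambda/4$$
for all $k,i,j$ and all $S$ of size at most $2d$. Note that $2d\le\Delta$.

Each $\tau_{ij}(S;G)$ depends on at most $C'N_k$ entries, with partial derivatives at most $C'/N_k$. By Lemma S.6(a), it is within $\lambda/4$ of its mean except with probability $2e^{-c'N_k}$. There are polynomially many such statistics, and $N_k\ge p/\Lambda$. So this holds for all of them with probability at least $1-C'e^{-c'p}$.

On this event, Lemma S.5 gives
$$\{j\in S:\tau_{ij}(S;H')\ge\lambda\}=G_k(i)\qquad\text{whenever }S\supseteq G_k(i),\ |S|\le2d .$$
Thus $S=G_k(i)$ satisfies the rule in line 3. Every other set violates it at $S'=G_k(i)$. ∎

**Proof of Theorem 4.2:** Correctness follows from Theorems 3.7 and 4.1. Forming the matrices $\mathbf Z_k$ costs $O(m)$. For each mode there are at most $p^{4L}$ pairs of seeds, and each requires one singular value decomposition of a matrix with at most $p^2$ rows and columns. Algorithm 2 evaluates $O(p^{2d})$ statistics for each node of mode $k$, at cost $O(N_k)$ each. ∎

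**Proof of Corollary 4.3:** Form independent copies $\mathbf Z^{(1)},\dots,\mathbf Z^{(L)}$ of $\mathbf Z_k$ from disjoint pairs of observations. In line 2 of Algorithm 1, use the single matrix
$$\widehat{\mathbf W}=\frac1L\sum_t\mathbf Z^{(t)}\otimes\mathbf Z^{(t)}.$$
Linearize as in Step 1 of the proof of Theorem 3.5, and apply Lemma S.8 with $h=p$ and coefficients $\mathbf Z^{(t)}$. This gives
$$\mathbb E\|\widehat{\mathbf W}-\mathbf W\|\le\frac CL\Big(p\sum_t\mathbb E\|\mathbf Z^{(t)}\|^2\Big)^{1/2}\le\frac{Cp}{\sqrt L}.$$
On the set where all $\|\mathbf Z^{(t)}\|\le8\sqrt{\Lambda p}$, this norm is a $C\sqrt{p/L}$-Lipschitz function of $(\mathbf Z^{(t)})_t$. Lemma S.6(b), with deviation parameter $\sqrt p$, gives $\|\widehat{\mathbf W}-\mathbf W\|\le Cp/\sqrt L$ except with probability $C'e^{-p/2}$.

So (S.2) holds with $M$ and $M'$ containing all pairs, and the proof of Theorem 3.6 applies unchanged. The remaining steps use the first two observations. ∎

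**Proof of Proposition 5.1:** Let $\varepsilon=1-1/\Lambda$. Make the mode-1 fibers independent. In each fiber, let the entries after the first two be independent standard normals, independent of those two. Draw an independent uniform angle $\theta$ for each fiber, and give its first two entries the covariance
$$(1+\varepsilon\cos\theta)\,\mathbf I\quad\text{under prior 0},\qquad\mathbf I+\varepsilon\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}\quad\text{under prior 1}.$$
All eigenvalues lie in $[1/\Lambda,\Lambda]$. Under both priors, the pair has characteristic function $\mathbb E_\theta\exp\{-\|\boldsymbol\xi\|^2(1+\varepsilon\cos\theta)/2\}$. Hence one observation has the same law under both.

Under prior 0 all graphs are empty. Under prior 1 the only edge is $\{1,2\}\in G_1$, and its strength is at least the average of $\varepsilon^2\sin^2\theta$ over the fibers. By Hoeffding's inequality, this is at least $\varepsilon^2/4\ge\kappa$ except with probability $e^{-N_1/8}$. The two average error probabilities of any estimator sum to at least one, which proves the claim. ∎

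**Proof of Proposition 5.2:** Let $X$ and $X'$ collect the observed entries in the two corner blocks, each indexed by $[h]^K\times[n]$. For a multiset $\alpha$ of such indices, let $\mathrm H_\alpha$ be the corresponding normalized Hermite polynomial. By Mehler's formula, the likelihood ratio for fixed permutations $\pi$ is $\sum_\alpha\rho^{|\alpha|}\mathrm H_\alpha(X)\mathrm H_{\pi\alpha}(X')$. Averaging over $\pi$ gives
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{O}\frac{\rho^{s(O)}}{|O|}\Big(\sum_{\alpha\in O}\mathrm H_\alpha(X)\Big)\Big(\sum_{\alpha\in O}\mathrm H_\alpha(X')\Big).$$
Here $O$ runs over the orbits of multisets, and $s(O)$ is the common size of the multisets in $O$. The terms are orthogonal, with Hermite degree $2s(O)$ and squared norm $\rho^{2s(O)}$.

Every orbit with $s(O)=s$ has a representative in $[s]^K\times[n]$. The number of these orbits is therefore at most $\binom{ns^K+s-1}s\le(2ens^{K-1})^s$. So the projection of $d\mathbb P_1/d\mathbb P_0-1$ onto polynomials of degree at most $D$ has squared norm at most $\sum_{s\ge1}\zeta^s$. The claim follows from Cauchy–Schwarz. ∎

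## S.2 Proof of Key Lemmas

Conditions 3.1–3.4 are assumed throughout this section, and $\mathbf Z=\mathbf Z_k$.

**Lemma S.1.** *(a) The matrix $\mathbf Z$ is a centered, smooth, $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector.*

*(b) We have $|W_{ef}|\le\Lambda$, and $\sum_j\|\mathbf W_{(i,j),\cdot}\|^2\le\Lambda^2p$ for each $i$. In particular, $\|\mathbf W\|_F\le\Lambda p$.*

*(c) With the sum taken over sites with $(x_k,x_{k'})=(i,a)$ and $(y_k,y_{k'})=(j,b)$,*
$$W_{(i,j),(a,b)}\ge e^{-2\Lambda}\,\frac{m_km_{k'}}m\sum_{x,y}\Sigma_{xy}^2\ \ge0 .$$

**Proof of Lemma S.1:** (a) Each observation is $\boldsymbol\Sigma^{1/2}$ times a standard Gaussian vector. The maps $z\mapsto\sin z$ and $(z,z')\mapsto\sin z\sin z'$ are 1-Lipschitz. The normalized summation in (2.2) is a linear map with orthonormal rows. The mean vanishes by symmetry.

(b) Lemma S.6(a), applied to linear functions of $\mathbf Z$, shows that the covariance matrix of its entries has norm at most $\Lambda$. Each row of that matrix has squared norm at most $\Lambda^2$. Sum this over the rows $(i,a)$ with $i$ fixed.

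(c) The Gaussian characteristic function gives
$$\mathbb E[\sin\mathcal T_x\sin\mathcal T_y]=e^{-(\Sigma_{xx}+\Sigma_{yy})/2}\sinh\Sigma_{xy}.$$
For $n=2$, the square of this quantity is at least $e^{-2\Lambda}\Sigma_{xy}^2$. For $n=1$, the matrix $\boldsymbol\Omega$ is positive definite with nonpositive off-diagonal entries, so $\boldsymbol\Sigma$ is entrywise nonnegative [11, §2.5]. The quantity itself is then at least $e^{-\Lambda}\Sigma_{xy}\ge e^{-2\Lambda}\Sigma_{xy}^2$. ∎

Adjacent slices can be marginally independent. The next lemma shows that they are nevertheless linked by a short chain of marginally dependent slices.

**Lemma S.2.** *Every $j\in G_k(i)$ is joined to $i$ by a path of at most $d$ heavy pairs inside $G_k[i]$.*

**Proof of Lemma S.2:** Let $I_0$ be the set of nodes reachable from $i$ by heavy pairs inside $G_k[i]$, and let $I_1=G_k[i]\setminus I_0$. Suppose $j\in I_1$.

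For a site $x$ with $x_k=i$, split $U=G[x]$ into $U_0$ and $U_1$ according to whether the $k$-th coordinate lies in $I_0$ or $I_1$. In the corresponding block notation, $\boldsymbol\Theta=(\boldsymbol\Sigma_{U,U})^{-1}$ satisfies $\boldsymbol\Theta_{01}=-\boldsymbol\Theta_{00}\boldsymbol\Sigma_{01}\boldsymbol\Sigma_{11}^{-1}$. By (2.1),
$$\sum_{y:\,y_k=j}\Omega_{xy}^2\le\|\boldsymbol\Theta_{01}\|_F^2\le\Lambda^4\sum_{y\in U_0,\,z\in U_1}\Sigma_{yz}^2 .$$
Sum over $x$. A pair $(y,z)$ occurs at most $(d+1)^{K-1}$ times, and it satisfies $(y_{k'},z_{k'})\in E_{k'}$. Lemma S.1(c) now gives
$$\kappa\le\Lambda^4(d+1)^{K-1}e^{2\Lambda}\frac p{m_{k'}}\sum_{e\in I_0\times I_1}\mu(e).$$
All pairs in $I_0\times I_1$ belong to $E_k$, and none is heavy. So the right side is less than $\Lambda^5(d+1)^{K+1}e^{2\Lambda}\gamma=\kappa$, a contradiction. The bound on the length follows from $|G_k[i]|\le d+1$. ∎

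**Lemma S.3.** *Let $\delta=L^{-2}$ and $Q=\{(2L^2+1)^L+1\}^2$. If conclusion (i) of Theorem 3.5 holds, then every seed defines a $(Q,\delta)$-mask.*

**Proof of Lemma S.3:** Classify each row $i$ by $(\bar{\mathbf u}_i,\bar{\mathbf v}_i)$, replacing either vector by one special symbol when its squared norm exceeds $L^{5/4}$. This gives at most $Q$ cells, and membership in (2.3) depends only on the cells.

Suppose that some $i$ is the first coordinate of more than $\delta p$ pairs of $M$. Choose a set $J$ of $\lfloor\delta p\rfloor\ge\delta p/2$ of its partners. Rounding moves a vector by at most $L^{-1/2}/2$, so $\bar{\mathbf u}_i^\top\mathbf v_j\ge L^{3/4}/2$ for $j\in J$. The vectors $\mathbf v_j$, $j\in J$, are the rows of a submatrix of $\mathbf Z$ with $L\le\delta p$ columns. Therefore
$$\frac{\delta p}2\cdot\frac{L^{3/2}}4\le\sum_{j\in J}(\bar{\mathbf u}_i^\top\mathbf v_j)^2\le L^{5/4}\cdot C\delta p\log(eL^2).$$
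This is false for large $L$. Second coordinates and row seeds are handled in the same way. ∎

**Lemma S.4.** *With probability at least $1-C'/p$, there are seeds for which*
$$\sum_{e\in E_k\setminus M}\mu(e)\le CL^{-1/4}p,\qquad\sum_{f\in E_{k'}\setminus M'}\mu'(f)\le CL^{-1/4}p .$$

**Proof of Lemma S.4:** By symmetry, it suffices to treat $M$. We first find a good event for $\mathbf Z$, and then choose a seed at random.

For $e=(i,j)\in E_k$, put
$$\hat\nu_e=\frac1{|E_{k'}|}\sum_{(a,b)\in E_{k'}}Z_{ia}Z_{jb},\qquad\nu_e=\mathbb E\hat\nu_e=\frac{p\,\mu(e)}{|E_{k'}|}.$$
The gradient of $\hat\nu_e$ has norm at most $B(\|\mathbf Z_{i,\cdot}\|+\|\mathbf Z_{j,\cdot}\|)/|E_{k'}|$. Lemma S.6(a) gives $\mathrm{Var}\,\hat\nu_e\le C/p$. The same lemma gives $\mathbb EZ_{ia}^4\le C$, and it applies to the 1-Lipschitz function $(\sum Z_{ia}^4)^{1/4}$ of $\mathbf Z$. Using Markov's inequality for the first bound, we find that with probability at least $1-CL/p$,
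$$\sum_{e\in E_k}(\hat\nu_e-\nu_e)^2\le\frac pL,\qquad\sum_{i,a}Z_{ia}^4\le Cp^2.\tag{S.4}$$

Fix such a $\mathbf Z$, and draw the pairs $(a_t,b_t)$ independently and uniformly from $E_{k'}$. Probabilities below refer to this draw, and $M$ is defined by (2.3) even if an index repeats. Each $a_t$ and each $b_t$ takes any given value with probability at most $B\Lambda/p$. So the numbers $\sigma_e=\mathbb EZ_{ia_1}^4+\mathbb EZ_{jb_1}^4$ satisfy $\sum_{e\in E_k}\sigma_e\le Cp$.

Suppose that $\hat\nu_e\ge3L^{-1/4}$. The pair $e=(i,j)$ belongs to $M$ provided that
$$\|\mathbf u_i\|^2\le L^{5/4}/4,\qquad\|\mathbf v_j\|^2\le L^{5/4}/4,\qquad\mathbf u_i^\top\mathbf v_j\ge2L^{3/4},$$
because rounding then changes the inner product by at most $L^{1/8}$. By Markov's inequality, each of the first two conditions fails with probability at most $4L^{-1/4}\sqrt{\sigma_e}$. By Chebyshev's inequality, the third fails with probability at most $L^{-1/2}\sigma_e$. The expected number of such pairs outside $M$ is therefore at most $CL^{-1/4}p$.

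Among the other pairs of $E_k$, at most $L^{-1/2}p$ have $\nu_e\ge4L^{-1/4}$, by (S.4). The rest have $\mu(e)\le4BL^{-1/4}$. Since always $\mu(e)\le B\Lambda$, we conclude that
$$\mathbb E\sum_{e\in E_k\setminus M}\mu(e)\le CL^{-1/4}p .$$
The draw is a valid seed with probability at least $1-L^2B\Lambda/p\ge1/2$. Conditioning on this event at most doubles the expectation, so a valid seed with the required bound exists. ∎

**Lemma S.5.** *There is $\omega=\omega(K,d,\Lambda,\kappa)$ such that the following holds for large $p$. Let $H$ have degree at most $\Delta$ and cover all but $p^{2/3}$ nodes in each mode. Let $S\supseteq G_k(i)$, $|S|\le\Delta$ and $j\in S$. Then*
$$\mathbb E\tau_{ij}(S;H)\ge\frac{7\lambda}4\ \text{ if }j\in G_k(i),\qquad|\mathbb E\tau_{ij}(S;H)|\le\frac\lambda4\ \text{ otherwise}.$$

**Proof of Lemma S.5:** Write $U=U_x$. Differentiate the identity $\prod_{z\in U}\phi(\mathcal T_z)=\int_{[-\omega,\omega]^U}\cos(\boldsymbol\xi^\top\mathcal T_U)\,d\boldsymbol\xi$ in $\mathcal T_x$ and $\mathcal T_y$, and take expectations. This gives
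$$\mathbb E\psi_{xy}=-\int_{[-\omega,\omega]^U}\xi_x\xi_y\,e^{-\boldsymbol\xi^\top\boldsymbol\Sigma_{U,U}\boldsymbol\xi/2}\,d\boldsymbol\xi=-c_U[(\boldsymbol\Sigma_{U,U})^{-1}]_{xy}+r,$$
where
$$c_U=(2\pi)^{|U|/2}(\det\boldsymbol\Sigma_{U,U})^{-1/2}\in\big[\Lambda^{-u/2},(2\pi\Lambda)^{u/2}\big].$$
The remainder $r$ is bounded by the integral of $\|\boldsymbol\xi\|^2e^{-\|\boldsymbol\xi\|^2/(2\Lambda)}$ outside the cube. It tends to zero as $\omega\to\infty$, uniformly over $|U|\le u$.

Call $x$ *good* if $H_l$ covers $x_l$ for every $l\neq k$. Then $U_x\supseteq G[x]$, so (2.1) applies. Since the observations are independent, we can fix $\omega$ such that, at every good site, the inner sum in (4.1) has mean within $\lambda/8$ of
$$\sum_{y:\,y_k=j}(-c_U\Omega_{xy})^n.$$
This sum is zero if $j\notin G_k(i)$. In both cases of Condition 3.3 it is at least $\Lambda^{-u}\sum_{y:\,y_k=j}\Omega_{xy}^2$. For $n=1$ this uses $-\Omega_{xy}\ge\Omega_{xy}^2/\Lambda$.

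The other sites form a fraction at most $K\Lambda p^{-1/3}$ of the slice. They contribute $O(p^{-1/3})$ both to $\tau_{ij}$ and to $w_k(i,j)$. The claim follows because $\Lambda^{-u}\kappa=2\lambda$. ∎

## S.3 Auxiliary Lemmas

**Lemma S.6.** *Let $X=\Phi(\mathbf g)$, where $\mathbf g$ is standard Gaussian and $\Phi$ is a $\sqrt\Lambda$-Lipschitz map between Euclidean spaces.*

*(a) For smooth $f$, $\mathrm{Var}f(X)\le\Lambda\,\mathbb E\|\nabla f(X)\|^2$. If $f$ is $R$-Lipschitz, then $\mathbb P(f(X)>\mathbb Ef(X)+\sqrt\Lambda Rt)\le e^{-t^2/2}$.*

*(b) Suppose $f$ is $R$-Lipschitz on a set $\mathcal K$, and the events $\{X\in\mathcal K\}$ and $\{f(X)\le a\}$ each have probability at least $3/4$. Then*
$$\mathbb P\big(X\in\mathcal K,\ f(X)>a+\sqrt\Lambda Rt\big)\le e^{-t^2/2}.$$

*(c) If $X$ is a centered matrix with at most $s$ rows and columns, then $\mathbb P(\|X\|>2\sqrt\Lambda\,t)\le9^{2s}e^{-t^2/2}$. In particular, $\mathbb P(\|X\|>8\sqrt{\Lambda s})\le e^{-s}$ and $\mathbb E\|X\|^2\le C_0\Lambda s$.*

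**Proof of Lemma S.6:** Part (a) consists of the Gaussian Poincaré and concentration inequalities [15], applied to $f\circ\Phi$. For (b), the set $\{\mathbf g:\Phi(\mathbf g)\in\mathcal K,\ f(\Phi(\mathbf g))\le a\}$ has measure at least $1/2$. The event in question forces $\mathbf g$ to be at distance more than $t$ from this set, so Gaussian isoperimetry [15] applies. For (c), $\|X\|$ is at most twice the maximum of $\mathbf y^\top X\mathbf y'$ over $1/4$-nets of the two spheres, each of size at most $9^s$ [27, §4.4]. Apply (a) to each of these linear forms. ∎

The next lemma is the Maurey–Pisier inequality [20, Theorem 2.2].

**Lemma S.7.** *Let $\Psi$ be a smooth map from a Euclidean space to a finite-dimensional normed space, with derivative of polynomial growth. For independent standard Gaussian vectors $\mathbf g,\mathbf g'$,*
$$\mathbb E\|\Psi(\mathbf g)-\mathbb E\Psi(\mathbf g)\|\le\frac\pi2\,\mathbb E\|D\Psi(\mathbf g)\mathbf g'\|.$$

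**Lemma S.8.** *Let $\boldsymbol\Gamma_t$ be independent $h\times h$ matrices of independent standard normals. Let $\mathbf B_t$ be fixed real matrices of a common size, with $D$ columns, such that $\|\sum_t\mathbf B_t\mathbf B_t^\top\|\le\sigma^2$ and $\|\sum_t\mathbf B_t^\top\mathbf B_t\|\le\sigma^2$. Then*
$$\mathbb E\Big\|\sum_t\boldsymbol\Gamma_t\otimes\mathbf B_t\Big\|^2\le\{12h+4\log(hD)\}\,\sigma^2 .$$

**Proof of Lemma S.8:** Take $\sigma=1$. With independent copies $\boldsymbol\Gamma'_t$, put $\mathbf S=(2h)^{-1/2}\sum_t(\boldsymbol\Gamma_t+\mathrm i\boldsymbol\Gamma'_t)\otimes\mathbf B_t$. Haagerup and Thorbjørnsen [10, Theorem 3.3] prove that
$$\mathbb E\exp(z\mathbf S^*\mathbf S)\preceq\exp(4z+4z^2/h)\,\mathbf I\qquad\text{for }0\le z\le h/2 .$$
Set $z=h/2$, take the trace and apply Jensen's inequality. This gives $\mathbb E\|\mathbf S\|^2\le6+2h^{-1}\log(hD)$. The matrix in the lemma is $\sqrt{2h}$ times the entrywise real part of $\mathbf S$, and taking real parts does not increase the spectral norm. ∎
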